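\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\rvx{{\mathbf{x}}}
\def\rmX{{\mathbf{X}}}
\def\rmZ{{\mathbf{Z}}}
\def\rmU{{\mathbf{U}}}
\def\bPsi{{\boldsymbol{\Psi}}}
\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}

\begin{document}
\title{A Short Proof of the Generalization Bound for\\ Kolmogorov--Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhou gave a generalization bound for Kolmogorov--Arnold Networks (KANs) with Lipschitz layers, $l_1$-bounded coefficients and a possibly unbounded loss. We give a short proof of a sharper form of this bound. Rather than cover each layer and compose the covers, we sample the whole network. The sampling error of a layer has mean zero given the earlier layers, so the errors add in squares and a single recursion controls the output. The rest of the argument uses only symmetrization, the maximal inequality for a finite set, and McDiarmid's inequality. The complexity of the network becomes a plain sum over its $L$ layers, which gains a factor of up to $\sqrt L$. The complexity measure printed in the original theorem needs three corrections, and we show by examples that the theorem is false if any one is omitted. We prove the corrected theorem with the original hypotheses and numerical constants. We also obtain the printed inequality itself when, for instance, the layers fix the origin and their Lipschitz bounds are at least $1/3$.
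\end{abstract}

\section{Introduction}
By the theorem of Kolmogorov and Arnold, sums and compositions of continuous univariate functions are enough to express every continuous function on a cube. \citet{liu} turned this fact into an architecture. A Kolmogorov--Arnold Network (KAN) of depth $L$ is a map
\[
f=\bPsi_L\circ\cdots\circ\bPsi_1,\qquad \bPsi_l:\R^{d_{l-1}}\to\R^{d_l},
\]
in which each coordinate of $\bPsi_l$ is a sum of trainable univariate functions. These functions are usually expanded in a fixed basis, such as splines. Each layer is then linear in its own coefficients, although it is nonlinear in its input.

The main result of \citet[Theorem 3]{zz} bounds the risk of such networks through the $l_1$ norms of the coefficients and the Lipschitz constants of the layers. The widths and the numbers of basis functions enter only through a logarithm, and the loss may be unbounded. Their proof composes proper covers of the individual layers, bounds each cover by Maurey's lemma, and optimizes the $L$ radii. It then applies Dudley's entropy integral, a consequence of Talagrand's concentration inequality, and a truncation. Our purpose is to shorten this route.

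\subsection{Contributions}
\begin{itemize}
\item Theorem \ref{thm-main} is the generalization bound, under the hypotheses of \citet[Theorem 3]{zz}. Its proof has three steps: a bias--variance recursion (Proposition \ref{prop-sample}), a dyadic sum (Proposition \ref{prop-rad}), and McDiarmid's inequality for a clipped loss. The recursion takes the place of their Propositions 1 and 2, their Theorem 1, and the sparsification lemma that they quote. We need no covers of single layers, no proper covers, no optimization of radii, and no inequality of Talagrand's type.

\item The argument also gives more. If $a_l$ is the contribution of layer $l$, then composing covers leads to $(\sum_l a_l^{2/3})^{3/2}$, whereas we obtain $\sum_l a_l$. For a nonnegative loss, two of the three exceptional events in the original theorem disappear.

\item The original theorem cannot be proved exactly as printed, because its expression for $a_l$ can be too small. Section \ref{sec-ex} gives counterexamples. Corollary \ref{cor-zz} proves the theorem in full generality with the expression corrected. It also proves the printed form whenever our complexity measure is at most three times the printed one.
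\end{itemize}

\subsection{Related works}
The proof of \citet{zz} is the only one of their theorem that we know. It adapts the analysis of multi-layer perceptrons (MLPs) by \citet{bft}, and takes its concentration step from \citet{bbm}. Later work on KANs includes bounds based on a Lipschitz complexity \citep{li} and guarantees for gradient descent with two layers \citep{wang}. Two other standard approaches to deep networks do not give the theorem directly. Peeling by contraction \citep{grs} multiplies the coefficient norms of the layers, where the theorem multiplies only their Lipschitz constants. The Gaussian chain rule of \citet{maurer} rests on the majorizing measure theorem and loses a constant factor at every layer.

The ideas that we combine are known. Approximating a convex combination by an empirical mean is Maurey's method \citep{pisier,zhang}, and the dyadic sum is the chaining of \citet{dudley}. Both are written out here. Entire networks were compressed by sampling in \citet{bk}, \citet{dg} and \citet{hsu}. The closest work in technique is that of \citet{shamir}, who compresses an MLP with unbiased estimates and follows the mean squared error through Lipschitz activations, so that variances add across layers. He samples hidden coordinates under Frobenius norm constraints and obtains entropy of order $r^{-4}$ at radius $r$, up to logarithms. We use the same principle of adding variances, but sample coefficients under $l_1$ constraints. It then gives the order $r^{-2}$ needed here in a few lines.

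Section \ref{sec-analysis} states the results, Section \ref{sec-ex} contains the counterexamples, and Section \ref{sec-disc} lists some remaining questions. The proofs and a comparison with MLPs are in the appendix.

\section{Statistical Analysis}\label{sec-analysis}
Let $(\rvx_i,y_i)$, $1\le i\le n$, be independent draws from a distribution $P$ on $\mathcal X\times\mathcal Y\subset\R^{d_0}\times\R^{d_L}$. We study a class
\[
\mathcal M=\{\bPsi_L\circ\cdots\circ\bPsi_1:\bPsi_l\in\mathcal F_l,\ 1\le l\le L\}
\]
of networks that send $\mathcal X$ into $\mathcal Y$. For a loss $\mathcal L:\mathcal Y\times\mathcal Y\to\R$, the risk and the empirical risk are
\[
R(f)=\E[\mathcal L(f(\rvx),y)],\qquad R_n(f)=\frac1n\sum_{i=1}^n\mathcal L(f(\rvx_i),y_i).
\]

\subsection{Notation and definitions}
We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\mathbf e_i$ for the $i$th coordinate vector. The matrix $\rmX$ has rows $\rvx_1,\dots,\rvx_n$, and a map is applied to a matrix row by row. This preserves its Lipschitz constant. Averages under $P$ and over the sample are denoted by $Pg$ and $P_ng$, and $\sigma=(\sigma_1,\dots,\sigma_n)$ is a vector of independent uniform signs. All suprema below are measurable, since the losses depend continuously on finitely many coefficients. For $M,S>0$, put
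\[
\Gamma_M(S)=\frac Sn\Big\{\log\frac{nM}{3S}\vee1\Big\}.
\]
This function is nondecreasing in $S$, and $\Gamma_M(3S)\le3\Gamma_M(S)$.

\subsection{Risk analysis: sampling the whole network}
Assumptions \ref{as1}--\ref{as4} are those of \citet{zz}, with the same numbering.

\begin{assumption}\label{as1}
There is a constant $D>0$ such that $\|\rmX\|_2\le D$ almost surely.
\end{assumption}

\begin{assumption}\label{as2}
For each $l$ there are constants $B_l,c_l,\rho_l>0$ and $C_l\ge0$, and fixed $c_l$-Lipschitz functions $g^{(l)}_{ij}:\R^{d_{l-1}}\to\R$, such that every $\bPsi\in\mathcal F_l$ is $\rho_l$-Lipschitz, satisfies $\|\bPsi(\mathbf 0)\|_2\le C_l$, and has the form
\[
\bPsi=\sum_{i=1}^{d_l}\sum_{j=1}^{p_l}\beta_{ij}\,g^{(l)}_{ij}\,\mathbf e_i,\qquad \sum_{i,j}|\beta_{ij}|\le B_l .
\]
\end{assumption}

Let $N=2\tilde d\tilde p$, where $\tilde d=\max_l d_l$ and $\tilde p=\max_l p_l$, and let $h_l=\max_{i,j}|g^{(l)}_{ij}(\mathbf 0)|$. If $C_l=0$, subtracting from each basis function its value at $\mathbf 0$ changes no member of $\mathcal F_l$. We do so, and then $h_l=0$. Starting from $D_0=D$, define
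\begin{equation}\label{eq-A}
D_l=\rho_lD_{l-1}+\sqrt n\,C_l,\qquad b_l=B_l(c_lD_{l-1}+\sqrt n\,h_l),\qquad a_l=b_l\prod_{j>l}\rho_j,\qquad A=\sum_{l=1}^La_l .
\end{equation}
Here $D_l$ bounds the norm of the data after $l$ layers, and $A$ is our measure of complexity. The factors $\sqrt n$ put the offsets on the scale of $D$, which is itself of order $\sqrt n$. When all $C_l$ vanish,
\begin{equation}\label{eq-A0}
A=D\Big(\prod_{j=1}^L\rho_j\Big)\sum_{l=1}^L\frac{B_lc_l}{\rho_l}.
\end{equation}

\begin{proposition}\label{prop-sample}
Let Assumption \ref{as2} hold, and fix $\rmX$ with $\|\rmX\|_2\le D$. For every $r>0$ there is a set of at most $N^{2A^2/r^2}$ matrices such that each $f(\rmX)$, $f\in\mathcal M$, lies within distance $r$ of one of them.
\end{proposition}

These matrices are the outputs of sampled networks. The sampled networks need not belong to $\mathcal M$, and their Lipschitz constants play no role.

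\begin{proposition}\label{prop-rad}
In the setting of Proposition \ref{prop-sample}, let $\ell_1,\dots,\ell_n:\mathcal Y\to[-M,M]$ be $K$-Lipschitz. Then
\[
\frac1n\,\E_\sigma\sup_{f\in\mathcal M}\sum_{i=1}^n\sigma_i\ell_i(f(\rvx_i))\le24\,\Gamma_M\big(KA\sqrt{\log N}\big).
\]
\end{proposition}

We first record the consequence for bounded losses. It is not used in the proof of the main theorem.

\begin{assumption}\label{as3}
For each $y$, the function $\mathcal L(\cdot,y)$ is Lipschitz with constant $B(y)>0$. Moreover, $0\le\mathcal L(f(\rvx),y)\le M$ for all $f\in\mathcal M$ and all $(\rvx,y)$.
\end{assumption}

\begin{theorem}\label{thm-bdd}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, every $f\in\mathcal M$ satisfies
\[
R(f)\le R_n(f)+48\,\Gamma_M\Big(\max_iB(y_i)\,A\sqrt{\log N}\Big)+M\sqrt{\frac{2\log(1/\epsilon)}n}.
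\]
\end{theorem}

The main theorem asks only for moments, and the loss may take either sign.

\begin{assumption}\label{as4}
For each $y$, the function $\mathcal L(\cdot,y)$ is Lipschitz with constant $B(y)>0$. There is a function $G$ with $|\mathcal L(f(\rvx),y)|\le G(\rvx,y)$ for all $f\in\mathcal M$. For some $s>1$, $s'>0$ and finite $C',C''$, we have $\E[G^s(\rvx,y)]<C'$ and $\E[B^{s'}(y)]<C''$.
\end{assumption}

\begin{theorem}\label{thm-main}
Let Assumptions \ref{as1}, \ref{as2} and \ref{as4} hold, and let $\epsilon,\tau,\eta\in(0,1)$. Put $M=n^{1/(2s)}$ and $K=(nC''/\tau)^{1/s'}$. With probability greater than $1-\epsilon-\tau-\eta$, every $f\in\mathcal M$ satisfies
\begin{equation}\label{eq-main}
R(f)\le R_n(f)+48\,\Gamma_M\big(KA\sqrt{\log N}\big)+M\sqrt{\frac{2\log(1/\epsilon)}n}+\frac Mn+\frac{2C'}{\eta M^{s-1}}.
\end{equation}
If $\mathcal L\ge0$, then \eqref{eq-main} with $\tau=\eta=1$ holds for all $f\in\mathcal M$ with probability at least $1-\epsilon$.
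\end{theorem}

\subsection{Risk analysis: the bound of Zhang and Zhou}
With $M$ and $K$ as in Theorem \ref{thm-main}, and with the same hypotheses and probability, \citet[Theorem 3]{zz} assert that
\begin{equation}\label{eq-zz}
R(f)\le R_n(f)+144\,\Gamma_M\big(\sqrt{\zeta_0}\big)+\frac{2\sqrt{\log(2/\epsilon)}}{n^{(s-1)/(2s)}}+\frac{32\log(2/\epsilon)}{3n^{(2s-1)/(2s)}}+\frac{2C'}{\eta n^{(s-1)/(2s)}}.
\end{equation}
Here $\zeta_0=\tilde\alpha^3K^2\log N$, and their $\tilde\alpha$ can be written as
\begin{equation}\label{eq-alpha}
\tilde\alpha=\sum_{l=1}^L\Big(B_lc_l\widetilde D_l\prod_{j>l}\rho_j\Big)^{2/3},\qquad \widetilde D_0=D,\quad \widetilde D_l=\rho_l\widetilde D_{l-1}+C,\quad C=\max_lC_l .
\end{equation}
Thus $c_l\widetilde D_l$ stands where \eqref{eq-A} has $c_lD_{l-1}+\sqrt n\,h_l$. The difference comes from three steps in the proof of their Theorem 1.
\begin{itemize}
\item[(a)] The basis functions of layer $l$ are evaluated at its input, but are bounded there through its output. The index should be $l-1$.
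\item[(b)] The value $\bPsi(\mathbf 0)$ is subtracted as though it were a fixed translation, but it varies over $\mathcal F_l$. The term $\sqrt n\,h_l$ pays for this.
\item[(c)] The offset $\bPsi(\mathbf 0)$ occurs in all $n$ rows of the data matrix, so it contributes $\sqrt n\,C_l$ to the norm.
\end{itemize}
The corrected measure is therefore $\tilde\alpha_*=\sum_la_l^{2/3}$.

\begin{corollary}\label{cor-zz}
Under the hypotheses of Theorem \ref{thm-main}, with probability greater than $1-\epsilon-\tau-\eta$, inequality \eqref{eq-zz} holds for all $f\in\mathcal M$ with $\tilde\alpha_*$ in place of $\tilde\alpha$. It holds with $\tilde\alpha$ itself whenever $A\le3\tilde\alpha^{3/2}$, and in particular in each of the following cases:
\begin{itemize}
\item[(i)] $C=0$, and $\rho_l\ge1/3$ for all $l$;
\item[(ii)] $\sum_lC_l\le D/\sqrt n$, and $\rho_l\ge1$ and $h_l\le c_lD/\sqrt n$ for all $l$.
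\end{itemize}
\end{corollary}

Theorem \ref{thm-bdd} yields their Theorem 2 in the same way. When the $a_l$ are equal, $A=\tilde\alpha_*^{3/2}/\sqrt L$, so our bounds also improve the dependence on depth.

\section{Examples}\label{sec-ex}
We show that \eqref{eq-zz} is false in general with the measure \eqref{eq-alpha}. Nothing in this section is needed for the proofs of the theorems.

Let $\mathcal X=\{\rvx_0\}$ and $\mathcal Y=\R^{d_L}$, and let $y$ be uniform on a set $Y$ of $2n$ points. Suppose that the outputs $f(\rvx_0)$, $f\in\mathcal M$, include $4^n$ points at mutual distance at least $\delta$. Label these points $u_T$, $T\subset Y$, and set
\[
\mathcal L(u,y)=1\wedge\delta^{-1}\operatorname{dist}\big(u,\{u_T:y\in T\}\big),
\]
where the distance to the empty set is infinite. Then $\mathcal L(u_T,y)=\mathbf 1\{y\notin T\}$. Taking for $T$ the set of observed responses, we find for every sample a network with $R_n(f)=0$ and $R(f)\ge1/2$.

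Assumption \ref{as4} holds with $G=1$, $s=C'=2$, $B(y)=1/\delta$, $s'=\log_2(8n)$ and $C''=2\delta^{-s'}$. With $\epsilon=\tau=\eta=1/4$ we get $K=2/\delta$. If
\begin{equation}\label{eq-fail}
\tilde\alpha^{3/2}/\delta=O(\sqrt n)\qquad\text{and}\qquad N=O(n),
\end{equation}
then all four error terms in \eqref{eq-zz} tend to zero, so \eqref{eq-zz} fails with probability one for large $n$. In the following examples $d_0=d_1=1$, all $p_l=1$, and $\mathcal F_l$ is the largest class that Assumption \ref{as2} allows.
\begin{itemize}
\item[(a)] Take $L=1$, $g(x)=x$, $c_1=1$, $\rvx_0=1$ and $D=\sqrt n$. With $t=4^{-n}$, let $B_1=\rho_1=t$ and $C_1\in[0,t]$. The outputs fill $[-t,t]$, so we may take $\delta=t^2$. Also $\tilde\alpha^{3/2}\le t^2(\sqrt n+1)$.
\item[(b)] Take $L=1$, $g\equiv1$, $c_1=4^{-n}$, $\rvx_0=0$ and $D=B_1=C_1=\rho_1=1$. The outputs fill $[-1,1]$, so we may take $\delta=4^{-n}$. Also $\tilde\alpha^{3/2}=2\delta$.
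\item[(c)] Take $L=2$, $d_2=2n$, $g^{(1)}_{11}\equiv1$, $g^{(2)}_{i1}(x)=x$, $\rvx_0=0$ and $B_2=\sqrt{2n}$. Let $D$, $B_1$ and all $c_l,C_l,\rho_l$ equal $1$. The layers $\bPsi_1\equiv1$ and $\bPsi_2(x)=xu$ produce any point $u$ of the unit ball of $\R^{2n}$. By comparison of volumes, a maximal $1/2$-separated subset of this ball has at least $4^n$ points. So we may take $\delta=1/2$, while $\tilde\alpha^{3/2}=O(\sqrt n)$.
\end{itemize}
Each example satisfies \eqref{eq-fail}. It still does so if we make the two corrections that carry the other letters. Hence none of the three corrections can be omitted.

\section{Discussions}\label{sec-disc}
The proof uses two properties of a KAN layer. Linearity in the coefficients gives it an unbiased sparse estimate, and the Lipschitz property carries the earlier error through it. Unbiasedness makes the two errors orthogonal. A proof that fixes a cover of each layer first discards this information and must use the triangle inequality, which is the source of the exponent $2/3$.

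We have not revisited the low-rank results of \citet{zz}, or the variance-sensitive term in their Corollary 1. Two questions seem natural. (i) Can the logarithm in $\Gamma_M$ be removed while the bound stays linear in $A$? (ii) Is the sum over layers in $A$ optimal when the widths are large and the ratios $B_lc_l/\rho_l$ are well above one?

\begin{thebibliography}{99}
\bibitem[Barron and Klusowski(2018)]{bk}
A.~R. Barron and J.~M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

\bibitem[Bartlett et~al.(2005)]{bbm}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33:1497--1537, 2005.

\bibitem[Bartlett et~al.(2017)]{bft}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NeurIPS}, 2017. arXiv:1706.08498.

\bibitem[Daniely and Granot(2019)]{dg}
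A.~Daniely and E.~Granot. Generalization bounds for neural networks via approximate description length. In \emph{NeurIPS}, 2019.

\bibitem[Dudley(1967)]{dudley}
R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1:290--330, 1967.

\bibitem[Golowich et~al.(2018)]{grs}
N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.

\bibitem[Hsu et~al.(2021)]{hsu}
D.~Hsu, Z.~Ji, M.~Telgarsky, and L.~Wang. Generalization bounds via distillation. In \emph{ICLR}, 2021. arXiv:2104.05641.

\bibitem[Li et~al.(2025)]{li}
P.~Li, L.~Ding, J.~Fu, C.~Zhang, G.~Wang, and Y.~Yuan. Generalization bounds for Kolmogorov--Arnold networks (KANs) and enhanced KANs with lower Lipschitz complexity. In \emph{NeurIPS}, 2025.

\bibitem[Liu et~al.(2024)]{liu}
Z.~Liu, Y.~Wang, S.~Vaidya, F.~Ruehle, J.~Halverson, M.~Solja\v{c}i\'c, T.~Y. Hou, and M.~Tegmark. KAN: Kolmogorov--Arnold networks. arXiv:2404.19756, 2024.

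\bibitem[Maurer(2014)]{maurer}
A.~Maurer. A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635, 2014.

\bibitem[McDiarmid(1989)]{mcd}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Pisier(1981)]{pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Shamir(2026)]{shamir}
O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

\bibitem[Wang et~al.(2026)]{wang}
P.~Wang, J.~Zhou, P.~Liznerski, and M.~Kloft. Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov--Arnold networks. In \emph{ICML}, 2026. arXiv:2601.22409.

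\bibitem[Zhang(2002)]{zhang}
T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{Journal of Machine Learning Research}, 2:527--550, 2002.

\bibitem[Zhang and Zhou(2025)]{zz}
X.~Zhang and H.~Zhou. Generalization bounds and model complexity for Kolmogorov--Arnold networks. In \emph{ICLR}, 2025. Numbering as in arXiv:2410.08026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Comparison with MLPs}
Consider an MLP with layers $\bPsi_l(\rvx)=W_l\,\kappa_l(\rvx)$, where $\kappa_l$ is a fixed $1$-Lipschitz map with $\kappa_l(\mathbf 0)=\mathbf 0$. Suppose that $W_l$ has spectral norm at most $\rho_l$ and that the Euclidean norms of its rows sum to at most $B_l$. Use \eqref{eq-A} with $c_l=1$ and $C_l=h_l=0$.

Let $\|\rmZ\|_2\le D_{l-1}$. As in \citet[Lemma 3.2]{bft}, the Cauchy--Schwarz inequality places $\bPsi_l(\rmZ)$ in the convex hull of the matrices $\pm b_l\,\mathbf u_j(\rmZ)\mathbf e_i^\top$, where $\mathbf u_j(\rmZ)$ is the normalized $j$th column of $\kappa_l(\rmZ)$, or zero if that column vanishes. The proof of Proposition \ref{prop-sample} below applies with these as atoms, drawn conditionally on $\rmZ_{l-1}$, and with $N=2\max_l d_ld_{l-1}$. For zero reference matrices, it replaces the factor $\{\sum_l(B_l/\rho_l)^{2/3}\}^{3/2}$ in the spectral complexity of \citet{bft} by $\sum_lB_l/\rho_l$.

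\subsection{Auxiliary lemmas}
The proofs quote only the following textbook facts. For (a) and (b), see \citet[Lemmas 26.8 and 26.2]{ssbd}. Part (c) is the inequality of \citet{mcd}.

\begin{lemma}\label{lem}
Let $z_1,\dots,z_n$ be independent with law $P$.
\begin{itemize}
\item[(a)] If $W\subset\R^n$ is finite and its points have norm at most $r$, then $\E\max_{w\in W}\langle\sigma,w\rangle\le r\sqrt{2\log|W|}$.
\item[(b)] For a uniformly bounded class of functions $g$, we have $\E\sup_g(P-P_n)g\le\frac2n\E\sup_g\sum_i\sigma_ig(z_i)$.
\item[(c)] If changing one argument changes $\Phi(z_1,\dots,z_n)$ by at most $2M/n$, then $\Phi\le\E\Phi+M\sqrt{2\log(1/\epsilon)/n}$ with probability at least $1-\epsilon$.
\end{itemize}
\end{lemma}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop-sample}]
Call the maps $\pm B_l\,g^{(l)}_{ij}\mathbf e_i$ the \emph{atoms} of layer $l$. There are at most $N$ of them, and their convex hull contains $\mathcal F_l$. Compare with the value at the zero matrix: if $\rmZ\in\R^{n\times d_{l-1}}$ and $\|\rmZ\|_2\le D_{l-1}$, then every atom $\phi$ and every $\bPsi\in\mathcal F_l$ satisfy
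\begin{equation}\label{eq-size}
\|\phi(\rmZ)\|_2\le b_l,\qquad\|\bPsi(\rmZ)\|_2\le D_l .
\end{equation}
Let $\Pi_l$ be the nearest-point projection onto the centered ball of radius $D_l$ in $\R^{n\times d_l}$.

Put $m_l=2Aa_l/r^2$ and $k_l=\lfloor m_l\rfloor$. A choice of atoms $\phi_{l,1},\dots,\phi_{l,k_l}$ in each layer defines
\[
\rmZ_0=\rmX,\qquad \rmU_l=\frac1{k_l}\sum_{t=1}^{k_l}\phi_{l,t}(\rmZ_{l-1}),\qquad \rmZ_l=\Pi_l\rmU_l ,
\]
with $\rmU_l=0$ if $k_l=0$. The number of possible outputs $\rmZ_L$ is at most $N^{\sum_lm_l}=N^{2A^2/r^2}$.

Now fix $f=\bPsi_L\circ\cdots\circ\bPsi_1$, and let $\rmX_0=\rmX$ and $\rmX_l=\bPsi_l(\rmX_{l-1})$. Draw all the atoms independently, those of layer $l$ from a distribution with mean $\bPsi_l$. Put $\Delta_l=\E\|\rmZ_l-\rmX_l\|_2^2$. By \eqref{eq-size} we have $\|\rmX_l\|_2\le D_l$, so $\Pi_l$ does not increase the distance to $\rmX_l$. If $k_l\ge1$, then given $\rmZ_{l-1}$ the matrix $\rmU_l$ is an average of $k_l$ independent terms with mean $\bPsi_l(\rmZ_{l-1})$ and norm at most $b_l$. Hence
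\begin{align*}
\Delta_l\le\E\|\rmU_l-\rmX_l\|_2^2
&=\E\|\bPsi_l(\rmZ_{l-1})-\bPsi_l(\rmX_{l-1})\|_2^2+\E\|\rmU_l-\bPsi_l(\rmZ_{l-1})\|_2^2\\
&\le\rho_l^2\Delta_{l-1}+b_l^2/k_l\ \le\ \rho_l^2\Delta_{l-1}+2b_l^2/m_l .
\end{align*}
The final bound also holds if $k_l=0$, since then $m_l<1$ and $\Delta_l=\|\bPsi_l(\rmX_{l-1})\|_2^2\le b_l^2$. As $\Delta_0=0$, we obtain
\[
\Delta_L\le\sum_{l=1}^L\frac{2a_l^2}{m_l}=r^2 .
\]
So some choice of atoms gives $\|\rmZ_L-f(\rmX)\|_2\le r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-rad}]
Extend each $\ell_i$ to a $K$-Lipschitz function on $\R^{d_L}$ by McShane's formula $u\mapsto\inf_{u'\in\mathcal Y}\{\ell_i(u')+K\|u-u'\|_2\}$. Write $S=KA\sqrt{\log N}$, $r_j=2^{-j}M\sqrt n$ and $v(f)=(\ell_i(f(\rvx_i)))_{i\le n}$.

For each $j\ge0$ there are vectors $v_j(f)$ with $\|v(f)-v_j(f)\|_2\le r_j$ that take at most $\exp(2S^2/r_j^2)$ values as $f$ varies. For $j=0$, take $v_0=0$. For $j\ge1$, use Proposition \ref{prop-sample} with $r=r_j/K$ and apply $\ell_i$ to the $i$th row of the approximating matrix.

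The difference $v_j(f)-v_{j-1}(f)$ has norm at most $3r_j$ and takes at most $\exp(5S^2/(2r_j^2))$ values. Lemma \ref{lem}(a) gives $\E\sup_f\langle\sigma,v_j(f)-v_{j-1}(f)\rangle\le3\sqrt5\,S<7S$. Summing over $1\le j\le J$ and using $\langle\sigma,v(f)-v_J(f)\rangle\le\sqrt n\,r_J$, we get
\begin{equation}\label{eq-chain}
\E\sup_f\langle\sigma,v(f)\rangle\le7JS+2^{-J}nM .
\end{equation}
Let $\Lambda=\log(nM/(3S))\vee1$ and $J=\lceil\Lambda/\log2\rceil\le3\Lambda$. The right side is then at most $21S\Lambda+3S\le24S\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-bdd}]
Subtract $M/2$ from the loss, which does not change $\Phi=\sup_f\{R(f)-R_n(f)\}$. Put
\[
\mathcal R=\frac1n\E_\sigma\sup_f\sum_i\sigma_i\mathcal L(f(\rvx_i),y_i).
\]
Deleting one term of the sum does not increase $\mathcal R$, by Jensen's inequality, and decreases it by at most $M/(2n)$. Changing one observation therefore changes $\mathcal R$ by at most $M/(2n)$, and $\Phi-2\mathcal R$ by at most $2M/n$. By Lemma \ref{lem}(b), $\E(\Phi-2\mathcal R)\le0$. Apply Lemma \ref{lem}(c) to $\Phi-2\mathcal R$, and bound $\mathcal R$ by Proposition \ref{prop-rad} with $K=\max_iB(y_i)$.
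\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $\ell(u,y)$ be $\mathcal L(u,y)$ clipped to $[-M,M]$ if $B(y)\le K$, and let it be $0$ otherwise. It is $K$-Lipschitz in $u$ for every $y$. Put $\ell_f(\rvx,y)=\ell(f(\rvx),y)$ and $\Phi=\sup_f(P-P_n)\ell_f$. By Lemma \ref{lem}(b), Proposition \ref{prop-rad} and Lemma \ref{lem}(c), with probability at least $1-\epsilon$,
\begin{equation}\label{eq-Phi}
\Phi\le48\,\Gamma_M\big(KA\sqrt{\log N}\big)+M\sqrt{2\log(1/\epsilon)/n}.
\end{equation}
For all $f\in\mathcal M$, the change made to the loss satisfies
\[
|\mathcal L(f(\rvx),y)-\ell_f(\rvx,y)|\le G^s(\rvx,y)/M^{s-1}+M\,\mathbf 1\{B(y)>K\}=:H(\rvx,y).
\]
Hence $R(f)-R_n(f)\le\Phi+PH+P_nH$. Markov's inequality gives $P(B(y)>K)<\tau/n$, so $PH\le C'/M^{s-1}+M/n$. By a union bound and Markov's inequality again, with probability greater than $1-\tau-\eta$ we have both $\max_iB(y_i)\le K$ and $P_nG^s\le C'/\eta$. On that event $P_nH\le C'/(\eta M^{s-1})$. Together with \eqref{eq-Phi}, this proves \eqref{eq-main}.

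If $\mathcal L\ge0$, then $\ell\le\mathcal L$, so the term $P_nH$ can be omitted. Only the event \eqref{eq-Phi} is then needed, and we may take $\tau=\eta=1$.
\end{proof}

\begin{remark}
In Theorem \ref{thm-main}, Assumption \ref{as1} can be weakened to $\E\|\rmX\|_2\le D$. Indeed, \eqref{eq-chain} holds for each sample with $\|\rmX\|_2$ in place of $D$, and its right side is affine and increasing in that quantity. One takes the expectation before choosing $J$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor-zz}]
Since $M=n^{1/(2s)}$ and $\epsilon<1$, each of the last three terms of \eqref{eq-main} is at most the corresponding term of \eqref{eq-zz}. If $A\le3\tilde\alpha^{3/2}$, then also
\[
48\,\Gamma_M\big(KA\sqrt{\log N}\big)\le48\,\Gamma_M\big(3\sqrt{\zeta_0}\big)\le144\,\Gamma_M\big(\sqrt{\zeta_0}\big),
\]
and \eqref{eq-zz} follows. The inequality $\sum_lt_l\le(\sum_lt_l^{2/3})^{3/2}$ for $t_l\ge0$ gives $A\le\tilde\alpha_*^{3/2}$, so this argument always applies to $\tilde\alpha_*$.

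The same inequality gives $A\le3\tilde\alpha^{3/2}$ as soon as $c_lD_{l-1}+\sqrt n\,h_l\le3c_l\widetilde D_l$ for all $l$. In case (i) this holds because $h_l=0$ and $D_{l-1}=\widetilde D_l/\rho_l$. In case (ii) it holds because $D_{l-1}\le2D\prod_{j<l}\rho_j\le2\widetilde D_l$ and $\sqrt n\,h_l\le c_lD\le c_l\widetilde D_l$.
\end{proof}

\end{document}
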